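\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\MP}{\mathcal{MP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{The exact minimax power of tests for Poissonity against compound Poisson and related classes of alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some simple tests for Poissonity are consistent against the class $\Delta$ of count distributions whose probability generating function satisfies a one-sided differential inequality. The largest asymptotic power that any test can guarantee is determined for $\Delta$ and for its subclasses of compound Poisson and mixed Poisson distributions. Alternatives are separated from the null hypothesis in Hellinger distance, and the unknown Poisson parameter lies in a compact subinterval of $(0,\infty)$. With $m=\log n/\log\log n$, the three critical distances are of order $n^{-1/2}m^{1/4}$, $n^{-1/2}m^{3/16}$ and $n^{-1/2}m^{1/8}$. The limiting power is obtained with explicit constants and is attained by statistics which are asymptotically normal under the null hypothesis. In particular, restricting the alternatives to $\Delta$ gives no asymptotic gain in guaranteed power over omnibus testing.
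\end{abstract}

\noindent{\bf Keywords:} compound Poisson distribution, Hellinger distance, minimax power, mixed Poisson distribution, Poissonity.

\section{Introduction}
Compounding and mixing are the two classical ways in which count data depart from the Poisson model, for instance in biodosimetry (see e.g. \citealp{PW}). Both produce distributions in the class $\Delta$ of \citet{MN}, which is defined through the probability generating function (p.g.f.). \citet{DMPP} showed that a consistent and asymptotically normal test against $\Delta$ is obtained by comparing the proportion of zeros with its Poisson estimate. Their test also has non-trivial power against contamination of weight $n^{-1/2}$ by any fixed non-Poisson member of $\Delta$ with the same mean and finite variance. These results concern one alternative at a time. They leave open how much power can be guaranteed over the class, by this or by any other test. The natural scale for the question is the Hellinger distance, since two given distributions can be told apart with vanishing errors exactly when their distance is large compared with $n^{-1/2}$.

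It is known that a test has appreciable local power in few directions only \citep{Janssen}, and that the local power of the likelihood ratio test for mixtures deteriorates on large parameter sets \citep{AGM06}. Its limit behaviour for Poisson mixtures with bounded mixing distribution is given by \citet{AGM09} and \citet{ZV}. For unbounded Gaussian mixtures, see \citet{HS} in the two-component case and \citet{JZ16,JZ19} in the nonparametric case. The closest result for Poissonity is due to \citet[Lemma 4.1]{BCW}: when the null mean is known and fixed, their interval test detects every Poisson mixture whose squared Hellinger distance exceeds a large multiple of $\log n\,\log\log n/n$. Exact minimax power is available for chi-square tests \citep{Ermakov} and for many Gaussian sequence problems \citep{IS}, while for Gaussian cones \citet{WWG} give separation rates up to constants.

In this paper the exact asymptotic minimax power is found for $\Delta$, for the compound Poisson class $\CP$ and for the mixed Poisson class $\MP$, with no bound on the jumps or on the support of the mixing distribution. Let $m=\log n/\log\log n$ and
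\begin{equation}\label{kappa}
G(y)=\int_{\mathbb R}\big\{\exp(ye^{-s^2/2})-1\big\}ds=\sqrt{2\pi}\sum_{k\ge1}\frac{y^k}{k!\sqrt k},\qquad
\kappa=\min_{y>0}\frac{G(y)}{y^2}\approx2.936 .
\end{equation}
Moreover, put
\begin{equation}\label{rho}
\rho_n(\Delta,\mu)=\sqrt2\,m^{1/2},\qquad
\rho_n(\CP,\mu)=\Big(\frac{2\sqrt2}{3\kappa\mu^{1/4}}\Big)^{1/2}m^{3/8},\qquad
\rho_n(\MP,\mu)=\frac{m^{1/4}}{\sqrt\kappa}.
\end{equation}
Suppose that the Poisson parameter $\mu$ is unknown and lies in a compact subinterval of $(0,\infty)$. For each class, we prove that the best power that an $\alpha$-level test can guarantee at squared Hellinger distance $b\rho_n/(4n)$ converges to $\Phi(b-z_{1-\alpha})$, where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile (Corollary \ref{cor:main}). The limit for $\Delta$ is the same as for unrestricted alternatives. The exponent for $\CP$ comes from the shape of the shifted Poisson distributions, and the constant $\kappa$ comes from a sharp inequality for positive combinations of Gaussian kernels (Proposition \ref{prop:ineq}). By comparison, the tests of \citet{DMPP} have asymptotic power $\alpha$ against some members of $\CP\cap\MP$ at squared distance at least $n^{-1/2-o(1)}$.

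\section{Characterization of the alternatives}
Let $X$ be a random variable (r.v.) with values in $\mathbb N=\{0,1,\ldots\}$, probability mass function $p=(p_x)$ and p.g.f. $\Psi$, and let $\Pi_\lambda$ be the Poisson distribution with mean $\lambda$. Among distributions with finite mean, consider the classes
\begin{itemize}
\item[-] $\Delta$, in which $\Psi'(t)-\E[X]\Psi(t)$ does not change sign on $[0,1]$;
\item[-] $\CP$, in which $\Psi(t)=\exp\{\sum_{r\ge1}\lambda_r(t^r-1)\}$ with $\lambda_r\ge0$;
\item[-] $\MP$, in which $p=\int\Pi_\lambda\,dF(\lambda)$ for a distribution $F$ on $[0,\infty)$.
\end{itemize}
A distribution with finite mean and log-convex or log-concave p.g.f. belongs to $\Delta$, since $\Psi'/\Psi$ is then monotone and equals $\E[X]$ at $t=1$. In particular $\CP\cup\MP\subset\Delta$.

Denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the inner product of $\ell^2(\mathbb N)$, and let
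$$d_H(p)=\inf_{\lambda>0}\|\sqrt p-\sqrt{\Pi_\lambda}\|,\qquad \mu_p=-\log p_0 .$$
Given $0<\mu_-<\mu_+<\infty$, $b>0$ and $\A\in\{\Delta,\CP,\MP\}$, the hypothesis system is
\begin{equation}\label{hyp}
\begin{aligned}
H_0&:\ p=\Pi_\mu\ \text{ for some }\mu\in[\mu_-,\mu_+],\\
H_1&:\ p\in\A,\quad \mu_p\in[\mu_-,\mu_+],\quad 4n\,d_H^2(p)\ge b\,\rho_n(\A,\mu_p).
\end{aligned}
\end{equation}

Until Section \ref{sec:data}, a deterministic sequence $\mu_n\to\mu>0$ is fixed, $q=\Pi_{\mu_n}$ and $\rho_n=\rho_n(\A,\mu)$. Statements are meant for large $n$, and $c,C$ are positive constants which do not depend on $n$ and may change from line to line. A quantity is called \emph{negligible} if it is $O(m^{-k})$ for every $k$. Let
$$\ell=\lceil\log m\rceil,\qquad M=\max\{x:nq_x\ge m^{12}\},\qquad L=M+13,\qquad S=\{\ell,\ldots,M\}.$$
The restriction of a sequence $y$ to $S$ is denoted by $y_S$ and is extended by zero when needed. Stirling's formula and $q_{x+1}/q_x=\mu_n/(x+1)$ give
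\begin{equation}\label{window}
M\sim m,\qquad \min_{x\in S}nq_x\ge m^{12},\qquad n\sum_{x>L}q_x\to0,\qquad \sum_{x\ge\ell}\frac{C^x}{\sqrt{x!}}\ \text{ is negligible for any }C.
\end{equation}
By the Mean Value Theorem,
\begin{equation}\label{lip}
\big|\sqrt{\Pi_\lambda(x)}-\sqrt{q_x}\big|\le|\lambda-\mu_n|\,C^{x+1}/\sqrt{x!}\qquad\text{for }\lambda\in[\mu/2,2\mu].
\end{equation}
The departure of $p$ from $q$ is described by
\begin{equation}\label{theta}
\theta_x=2\sqrt n(\sqrt{p_x}-\sqrt{q_x}),\qquad
\eta_x=\sqrt n\,\frac{p_x-q_x}{\sqrt{q_x}}=\theta_x+\frac{\theta_x^2}{4\sqrt{nq_x}} .
\end{equation}
Note that $\|\theta\|^2\ge4n\,d_H^2(p)$ and $|\theta_x|\le2|\eta_x|$.

The elementary departures in $\MP$ and $\CP$ are another Poisson distribution and a shift of $q$, respectively. For $v\in[\ell,M]$, define
$$\begin{array}{llll}
\MP: & Q_x=\Pi_{\sqrt{\mu_nv}}(x), & \sigma(v)=v^{1/2}, & h(v)=v^{1/2},\\[4pt]
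\CP: & Q_x=q_{x-r},\ \ r=\lfloor v-\sqrt{\mu_nv}\rfloor,\quad & \sigma(v)=(\mu_nv/4)^{1/4},\quad & h(v)=\frac{2\sqrt2}{3}\mu_n^{-1/4}v^{3/4},
\end{array}$$
where $q_x=0$ for $x<0$. In both cases $h'=1/(2\sigma)$. These objects are indexed by $s=h(v)$, which ranges over $J=[h(\ell),h(M)]$, and are written $v_s$, $\sigma_s$, $Q^s$. The length $N$ of $J$ satisfies
\begin{equation}\label{N}
N\sim h(m)\sim\kappa\rho_n^2 .
\end{equation}
Let $J_0$ be the set of points of $J$ at distance at least $\log^2m$ from both endpoints, and let
$$\chi_s=\|Q^s/\sqrt q\|,\qquad f_s=\frac{Q^s}{\chi_s\sqrt q},\qquad \bar f_s=(f_s)_S,\qquad K(s,t)=\langle\bar f_s,\bar f_t\rangle .$$
The unit vector $f_s$ is nearly Gaussian in shape, with centre $v_s$ and width of order $\sigma_s$.

\begin{proposition}\label{prop:shape}
For both $\MP$ and $\CP$, the following hold uniformly in $s,t\in J$.
\begin{itemize}
\item[(i)] With $y=(x-v_s)/\sigma_s$, it holds $f_s(x)\le C\sigma_s^{-1/2}e^{-|y|}$ for all $x$. Moreover, $\sigma_s^{1/2}f_s(x)=(2\pi)^{-1/4}e^{-y^2/4}+o(1)$ uniformly for bounded $y$.
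\item[(ii)] $0\le K(s,t)\le\langle f_s,f_t\rangle\le\min\{1,Ce^{-|s-t|/2}\}$.
\item[(iii)] If $s\in J_0$, then $\|f_s-\bar f_s\|$ and $1/\chi_s$ are negligible and $K(s,t)=e^{-(s-t)^2/2}+o(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $w_x=f_s^2(x)$ and drop the index $s$. Then
\begin{equation}\label{ratio}
\frac{w_x}{w_{x-1}}=\frac vx\quad(\MP,\ x>0),\qquad\qquad \frac{w_x}{w_{x-1}}=\frac{\mu_nx}{(x-r)^2}\quad(\CP,\ x>r).
\end{equation}
In the second case $\mu_nx=4\sigma^4x/v$ and $x-r=2\sigma^2+(x-v)+O(1)$. Since $\sigma\ge\sigma(\ell)\to\infty$, in both cases and for bounded $y$ it holds
$$\log(w_x/w_{x-1})=-(x-v)/\sigma^2+O(\sigma^{-2}),\qquad\text{so that}\qquad w_x=w_{\lfloor v\rfloor}\,e^{-y^2/2+O(1/\sigma)}.$$
The ratios \eqref{ratio} decrease in $x$. Hence, beyond $|y|=3$, $\log w_x$ falls by at least $2/\sigma$ at each step away from $v$, and $w_x\le Cw_{\lfloor v\rfloor}e^{-2|y|}$ for all $x$. From $\sum w_x=1$ it follows that $\sigma w_{\lfloor v\rfloor}\to(2\pi)^{-1/2}$, and (i) is proven.

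The function $h(v)/v$ is decreasing and not greater than $1/\sigma(v)$. Therefore, for $s\le t$,
\begin{equation}\label{dist}
t-s\le t\,(v_t-v_s)/v_t\le(v_t-v_s)/\sigma_t\le(v_t-v_s)/\sigma_s .
\end{equation}
With $y'=(x-v_t)/\sigma_t$, this gives $|y|+|y'|\ge(v_t-v_s)/\sigma_t\ge t-s$. By (i),
$$\langle f_s,f_t\rangle\le Ce^{-(t-s)/2}\sum_x(\sigma_s\sigma_t)^{-1/2}e^{-|y|/2-|y'|/2},$$
and the sum is bounded owing to the Cauchy--Schwarz inequality. This proves (ii).

If $s\in J_0$ and $x\notin S$, then $|y|\ge\log^2m$ by \eqref{dist}, so $\|f_s-\bar f_s\|$ is negligible by (i). The same holds for $1/\chi_s=\langle f_s,\sqrt q\rangle\le\|f_s-\bar f_s\|+\|(\sqrt q)_S\|$ by \eqref{window}. In view of (ii), the last claim has to be checked only for bounded $t-s$. Then $t/s\to1$, so that $\sigma_t/\sigma_s\to1$ and $(v_t-v_s)/\sigma_s=2(t-s)+o(1)$. By (i), $\langle f_s,f_t\rangle$ differs by $o(1)$ from
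$$\frac1{\sqrt{2\pi}}\int e^{-y^2/4-\{y-2(t-s)\}^2/4}dy=e^{-(s-t)^2/2},$$
and (iii) follows.
\end{proof}

\medskip\noindent A distribution $p$ is called \emph{moderate} if
\begin{equation}\label{mod}
n\sum_{x>L}p_x\le\log m,\qquad \max_{x\le L}|\theta_x|\le2\log m,\qquad \max_{I\subset S}\frac{\sum_{x\in I}\theta_x}{\sqrt{|I|}}\le4\sqrt{\log m},
\end{equation}
where, here and below, $I$ ranges over intervals of integers. The other distributions will turn out to be easy to detect. Since $\theta_x^2\le4n(p_x+q_x)$, from \eqref{window} and \eqref{theta} a moderate distribution satisfies
\begin{equation}\label{mod2}
\|\theta\|^2=\|\theta_S\|^2+O(\log^3m),\qquad\|\theta\|\le m,\qquad\|\eta_S-\theta_S\|=O(m^{-4}).
\end{equation}
For moderate members of $\MP$ and $\CP$, $\theta$ is essentially a positive combination of the $\bar f_s$.

\begin{proposition}\label{prop:cone}
Let $\A\in\{\CP,\MP\}$ and let $p\in\A$ be moderate. There are a vector $\gamma\in\mathbb R^S$ and a finite non-negative measure $\nu$ on $J_0$ such that $\gamma\ge\int\bar f_s\,d\nu(s)$ coordinatewise and, uniformly in $p$,
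$$\|\gamma-\theta_S\|=O(1/m),\qquad\Big\|\gamma-\int\bar f_s\,d\nu(s)\Big\|=O(\log^3m),\qquad\sup_{s\in J}\langle\gamma,\bar f_s\rangle\le C\sqrt{\log m}.$$
\end{proposition}
\begin{proof}
Note that $\delta=\sum|p_x-q_x|\le\|\theta\|/\sqrt n\le m/\sqrt n$.

Let $p\in\MP$ and $d(\lambda)=e^{-\lambda}-q_0$. Since $e^{-2\lambda}=\sum(-1)^x\Pi_\lambda(x)$,
$$\int d(\lambda)\,dF=p_0-q_0,\qquad\int d(\lambda)^2\,dF=\sum_x(-1)^x(p_x-q_x)-2q_0(p_0-q_0),$$
and both integrals are $O(\delta)$. For $x\in S$ there are numbers $c_x$, with $|c_x|\le C^x/x!$, such that
$$\big|\Pi_\lambda(x)\,1(\lambda\le\mu_n+1)-q_x-c_xd(\lambda)\big|\le d(\lambda)^2\,C^x/x!\qquad\text{for all }\lambda\ge0.$$
Indeed, on $[0,\mu_n+1]$ this is Taylor's Theorem in the variable $d(\lambda)$, while elsewhere $c\le|d(\lambda)|\le1$. Put
$$\gamma_x=\sqrt{n/q_x}\int_{\lambda>\mu_n+1}\Pi_\lambda(x)\,dF(\lambda).$$
Integration with respect to $F$ gives $|\eta_x-\gamma_x|\le mC^x/\sqrt{x!}$.

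Now let $p\in\CP$, and let $g$ be the distribution of the sum of the jumps of size at least $2$, so that $p_x=\sum_rg_r\Pi_{\lambda_1}(x-r)$. Then $\lambda_1=p_1/p_0=\mu_n+O(\delta)$ and $g_0=e^{\lambda_1}p_0=1+O(\delta)$. Hence, for $x\le M$,
$$q_x+\sum_{r\ge1}g_rq_{x-r}=p_x\{1+O(m\delta)\}.$$
Put $\gamma_x=\sqrt{n/q_x}\sum_{r\ge1}g_rq_{x-r}$. As $p_x\le2q_x$ on $S$, it holds $|\eta_x-\gamma_x|\le Cm^2\sqrt{q_x}$.

In both cases $\|\gamma-\theta_S\|=O(1/m)$ by \eqref{window} and \eqref{mod2}, and consequently
\begin{equation}\label{scan}
\sum_{x\in I}\gamma_x\le5\sqrt{|I|\log m}\qquad\text{for all }I\subset S .
\end{equation}
Splitting $S$ into consecutive intervals of length $\lceil\sigma_s\rceil$, the last possibly shorter, the bound on $\langle\gamma,\bar f_s\rangle$ follows from \eqref{scan} and Proposition \ref{prop:shape}(i).

The vector $\gamma$ is a positive combination of the sequences $\Pi_\lambda(x)/\sqrt{q_x}$ or $q_{x-r}/\sqrt{q_x}$. Attach to each of them the number $v$ defined by $\lambda=\sqrt{\mu_nv}$ or by $r=v-\sqrt{\mu_nv}$. The formulas \eqref{ratio} show that the sequence is non-decreasing for $x\le v$ and non-increasing for $x\ge v$. Separating the cases $v<\ell$, $v>M$ and $v\in[\ell,M]$ gives
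$$\gamma=\gamma^-+\gamma^++\int_J\bar f_s\,d\tilde\nu(s),$$
where $\gamma^\pm$ are non-negative and monotone on $S$ and $\tilde\nu\ge0$. By \eqref{scan}, the $j$-th largest coordinate of $\gamma^\pm$ is at most $5\sqrt{(\log m)/j}$, whence $\|\gamma^\pm\|=O(\log m)$.

Finally, let $[s,s+1]\subset J$. The integers $x$ with $h(x)\in[s,s+1]$ form an interval $I\subset S$ with $|I|\sim2\sigma_s$, and $\bar f_t(x)\ge c\sigma_s^{-1/2}$ for $x\in I$ and $t\in[s,s+1]$ by Proposition \ref{prop:shape}(i). Thus \eqref{scan} gives $\tilde\nu([s,s+1])\le C\sqrt{\log m}$, and $\tilde\nu(J\setminus J_0)=O(\log^{5/2}m)$. It suffices to take as $\nu$ the restriction of $\tilde\nu$ to $J_0$.
\end{proof}

\medskip\noindent The function $G(y)/y^2$ in \eqref{kappa} is strictly convex and diverges at $0$ and at $\infty$. Let $a>0$ be such that $a^2\approx1.998$ is its minimizer, so that $G(a^2)=\kappa a^4$. The following inequality determines the constants in \eqref{rho}. Equality holds asymptotically when $\nu$ consists of well separated atoms of mass $a$.

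\begin{proposition}\label{prop:ineq}
Uniformly over the finite non-negative measures $\nu$ on $J_0$,
$$\int_J\Big[\exp\Big\{a\int K(s,t)\,d\nu(t)\Big\}-1\Big]ds\ \ge\ \{1-o(1)\}\,\kappa a^2\,\Big\|\int\bar f_t\,d\nu(t)\Big\|^2 .$$
\end{proposition}
\begin{proof}
Fix $R\ge1$ and put
$$u(s)=\int K(s,t)\,d\nu(t),\qquad u_R(s)=\int_{|t-s|\le R}e^{-(s-t)^2/2}d\nu(t).$$
Fix $k\ge1$ and let $t_1,\ldots,t_k\in J_0$ have mean $\bar t$ and satisfy $|t_i-t_1|\le R$. By Proposition \ref{prop:shape}(ii) and (iii), uniformly in such points,
$$\int_J\prod_{i=1}^kK(s,t_i)\,ds\sim\int_{\mathbb R}\prod_{i=1}^ke^{-(s-t_i)^2/2}ds=\sqrt{\frac{2\pi}k}\,e^{-\sum(t_i-\bar t)^2/2}\ge\sqrt{\frac{2\pi}k}\prod_{i=2}^ke^{-(t_i-t_1)^2/2},$$
because the sum of squares about $\bar t$ does not exceed that about $t_1$. Integrating with respect to $\nu^{\otimes k}$ and discarding the other configurations, where the integrand is non-negative,
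$$\int_Ju^k\,ds\ge\{1-o(1)\}\sqrt{2\pi/k}\int u_R^{k-1}d\nu .$$
Let $G_j$ be the sum of the first $j$ terms of the series in \eqref{kappa}, and $\kappa_j=\inf_{y>0}G_j(y)/y^2$. Multiplying by $a^k/k!$ and summing over $k\le j$,
\begin{equation}\label{ineq1}
\int_J(e^{au}-1)\,ds\ge\{1-o(1)\}\int\frac{G_j(au_R)}{u_R}\,d\nu\ge\{1-o(1)\}\,\kappa_ja^2\int u_R\,d\nu ,
\end{equation}
where $u_R>0$ holds $\nu$-almost everywhere.

On the other hand, let $\nu_i=\nu([i,i+1))$. Then $\int u_R\,d\nu\ge e^{-1/2}\sum\nu_i^2$, while by Proposition \ref{prop:shape}(ii) the integral of $K$ over $|s-t|>R$ is at most $Ce^{-R/2}\sum\nu_i^2$, with $C$ not depending on $R$. Using Proposition \ref{prop:shape}(iii) for $|s-t|\le R$,
\begin{equation}\label{ineq2}
\Big\|\int\bar f_t\,d\nu(t)\Big\|^2=\iint K\,d\nu\,d\nu\le\{1+o(1)+Ce^{-R/2}\}\int u_R\,d\nu .
\end{equation}
For $j\ge3$ the minimizers of $G_j(y)/y^2$ stay in a compact subset of $(0,\infty)$, so that $\kappa_j\to\kappa$. Since $j$ and $R$ are arbitrary, the claim follows from \eqref{ineq1} and \eqref{ineq2}.
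\end{proof}

\section{The test statistic}
Given a random sample $X_1,\ldots,X_n$, let $\widehat p_x$ be the relative frequency of $x$ and let $Y_x=2\sqrt n(\sqrt{\widehat p_x}-\sqrt{q_x})$ be the Freeman--Tukey residuals. For $y\in\mathbb R^S$, define
$$T(y)=\frac{\|y\|^2-|S|}{\sqrt{2|S|}}\quad\text{if }\A=\Delta,\qquad\qquad T(y)=\frac1\tau\int_J\{e_s(y)-1\}\,ds\quad\text{if }\A\in\{\CP,\MP\},$$
where
$$e_s(y)=\exp\{a\langle y,\bar f_s\rangle-a^2K(s,s)/2\},\qquad\tau^2=\int_J\int_J\big(e^{a^2K(s,t)}-1\big)\,ds\,dt .$$
The second statistic is a continuous analogue of the sums of likelihood ratios used for sparse Gaussian signals \citep{IS}. By Proposition \ref{prop:shape} and \eqref{N},
\begin{equation}\label{tau}
\tau^2\sim NG(a^2)=\kappa a^4N,\qquad\text{that is}\qquad\tau\sim\kappa a^2\rho_n .
\end{equation}
The test statistic is $V_n=T(Y_S)$ if
\begin{equation}\label{guard}
\max_iX_i\le L,\qquad\max_{x\le L}|Y_x|\le\log m,\qquad\max_{I\subset S}\frac{\sum_{x\in I}Y_x}{\sqrt{|I|}}\le3\sqrt{\log m},
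\end{equation}
and $V_n=+\infty$ otherwise. Large values are significant. A screening which is asymptotically inactive under the null hypothesis is the device of \citet{FLY}, and a scan over intervals is also used by \citet{BCW}.

\begin{proposition}\label{prop:gauss}
Let $p=p^{(n)}$ satisfy $\max_{x\in S}|\theta_x|\le2\log m$. On a suitable probability space there is a standard normal vector $\xi\in\mathbb R^S$ such that $\|Y_S-\theta_S-\xi\|=O_P(1/m)$. For any deterministic $\gamma$ with $\|\gamma-\theta_S\|=O(1/m)$,
\begin{equation}\label{replace}
T(Y_S)=\{1+o_P(1)\}\,T(\gamma+\xi)+o_P(1).
\end{equation}
Moreover, $T(\xi)$ converges in distribution to ${\mathcal N}(0,1)$.
\end{proposition}
\begin{proof}
For any distribution $p$, the inequality $p_x(\sqrt{\widehat p_x}-\sqrt{p_x})^2\le(\widehat p_x-p_x)^2$ gives
\begin{equation}\label{four}
\E[(Y_x-\theta_x)^2]\le4 .
\end{equation}
By assumption, $q_x/2\le p_x\le2q_x$ on $S$. Let $U_x=\sqrt n(\widehat p_x-p_x)/\sqrt{p_x}$ for $x\in S$. As in \eqref{theta}, $U_x=Y_x-\theta_x+(Y_x-\theta_x)^2/(4\sqrt{np_x})$, so that $\|U-(Y_S-\theta_S)\|=O_P(m^{-5})$.

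Yurinskii's coupling \citep[Chapter 10, Theorem 10]{Pollard} states the following. Let $U$ be a sum of independent centred vectors in $\mathbb R^k$ whose norms have third moments adding up to $\beta$, let $\delta>0$ and $B=\beta k\delta^{-3}$. Then there is a centred normal vector $U'$ with the covariance of $U$ such that
$$P(\|U-U'\|>3\delta)\le C_0B(1+|\log B|/k),$$
where $C_0$ is universal. Here $k=|S|\sim m$ and $\beta\le8\sum_{x\in S}(np_x)^{-1/2}=O(m^{-5})$, so $B\to0$ for $\delta=1/m$. The covariances of $U$ are $1(x=x')-\sqrt{p_xp_{x'}}$. Hence $\xi=U'+Z(\sqrt p)_S$ is standard normal if $Z$ is an independent standard normal r.v. Since $\|(\sqrt p)_S\|$ is negligible, the first claim is proven.

Both forms of $T$ satisfy $|T(y)-T(y')|\le C\|y-y'\|\{|T(y')|+\sqrt m\}$ when $\|y-y'\|\le1$. For the second form, this holds because $|\log\{e_s(y)/e_s(y')\}|\le a\|y-y'\|$ and $N/\tau\le C\sqrt m$. Relation \eqref{replace} follows.

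For $\A=\Delta$ the last claim is the Central Limit Theorem. In the other cases, $T(\xi)$ has mean $0$, variance $1$ and finite fourth moment. By the second order Poincar\'e inequality \citep[Theorem 2.2]{Chatterjee}, its total variation distance from ${\mathcal N}(0,1)$ is at most
$$2\sqrt5\,\big(\E\|\nabla T(\xi)\|^4\big)^{1/4}\big(\E\|\nabla^2T(\xi)\|_{\rm op}^4\big)^{1/4}.$$
Now $\tau\nabla T=a\int_Je_s\bar f_s\,ds$, $\tau\nabla^2T=a^2\int_Je_s\bar f_s\bar f_s^\top ds$ and $\E\prod_{i=1}^4e_{s_i}(\xi)\le e^{6a^2}$. Bounding the fourth power of the operator norm by the trace of the fourth power, Proposition \ref{prop:shape}(ii) gives
\begin{align*}
\tau^4\,\E\|\nabla T(\xi)\|^4&\le C\Big(\int_{J^2}K\Big)^2\le CN^2,\\
\tau^4\,\E\|\nabla^2T(\xi)\|_{\rm op}^4&\le C\int_{J^4}K(s_1,s_2)K(s_2,s_3)K(s_3,s_4)K(s_4,s_1)\le CN .
\end{align*}
By \eqref{tau}, the distance is $O(N^{-1/4})$.
\end{proof}

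\begin{proposition}\label{prop:null}
If $p=\Pi_{\mu_n'}$ with $n(\mu_n'-\mu_n)^2\le\log m$, then $V_n$ converges in distribution to ${\mathcal N}(0,1)$.
\end{proposition}
\begin{proof}
By \eqref{window} and \eqref{lip}, $\|\theta\|^2=O(\log m)$ and $\|\theta_S\|$ is negligible. Thus Proposition \ref{prop:gauss} applies with $\gamma=0$, and it remains to show that \eqref{guard} holds with probability tending to one. First, $n\sum_{x>L}p_x\le2np_{L+1}\sim2nq_{L+1}\to0$. Next, by \eqref{four}, the sum of $Y_x^2$ over the $\ell+13$ values $x\le L$ outside $S$ is $O_P(\log m)$. Finally, $|\sum_{x\in I}\xi_x|\le\sqrt{8|I|\log m}$ for all $I\subset S$, singletons included, except with probability at most $2|S|^2m^{-4}$, and $\|Y_S-\xi\|=O_P(1/m)$.
\end{proof}

\section{Asymptotic behaviour under shrinking alternatives}
In the next Proposition the alternative may change with $n$ in an arbitrary way within its class.

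\begin{proposition}\label{prop:power}
Let $p=p^{(n)}$ be a sequence of count distributions.
\begin{itemize}
\item[(i)] If $p^{(n)}$ is not moderate for all large $n$, then $P(V_n=\infty)\to1$.
\item[(ii)] If $p^{(n)}\in\A$ and $\liminf4n\,d_H^2(p^{(n)})/\rho_n\ge b>0$, then $\liminf P(V_n>z)\ge\Phi(b-z)$ for any real $z$. For $\A=\Delta$ the condition $p^{(n)}\in\A$ is not needed.
\end{itemize}
\end{proposition}
\begin{proof}
By passing to subsequences, each condition in \eqref{mod} may be assumed either to hold for all $n$ or to fail for all $n$. If the first fails, $P(\max X_i\le L)\le1/m$. If the second fails at $x$, then $P(|Y_x|\le\log m)\le4/\log^2m$ by \eqref{four}. If the second holds and the third fails at $I$, then $|I|^{-1/2}\sum_{x\in I}Y_x\ge4\sqrt{\log m}-O_P(1)$ by Proposition \ref{prop:gauss}. This proves (i).

For (ii), it can now be assumed that $p$ is moderate, so that $\|\theta_S\|^2\ge\{b-o(1)\}\rho_n$ by \eqref{mod2}. Since $V_n\ge T(Y_S)$, by Proposition \ref{prop:gauss} it suffices to find $\gamma$ with $\|\gamma-\theta_S\|=O(1/m)$ and
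\begin{equation}\label{shift}
T(\gamma+\xi)-T(\xi)\ge b-o_P(1).
\end{equation}
If $\A=\Delta$, take $\gamma=\theta_S$. The difference is $\{\|\gamma\|^2+O_P(\|\gamma\|)\}/\sqrt{2|S|}$, and $\sqrt{2|S|}\sim\rho_n$.

Otherwise, take $\gamma$ and $\nu$ from Proposition \ref{prop:cone}, and let $u(s)=\langle\gamma,\bar f_s\rangle$ and $D=\int_J(e^{au}-1)\,ds$. Then $u(s)\ge\int K(s,t)\,d\nu(t)$ and $\|\int\bar f_t\,d\nu(t)\|^2\ge\{b-o(1)\}\rho_n$. By Proposition \ref{prop:ineq} and \eqref{tau},
$$D\ge\{b-o(1)\}\,\tau\ge cm^{1/4}.$$
The r.v. $\tau\{T(\gamma+\xi)-T(\xi)\}=\int_J(e^{au(s)}-1)\,e_s(\xi)\,ds$ has mean $D$ and variance
$$\int_J\int_J(e^{au(s)}-1)(e^{au(t)}-1)(e^{a^2K(s,t)}-1)\,ds\,dt\le C\int_J(e^{au}-1)^2ds\le Ce^{C\sqrt{\log m}}D=o(D^2),$$
by Proposition \ref{prop:shape}(ii) and the last bound of Proposition \ref{prop:cone}. Hence it equals $\{1+o_P(1)\}D$, and \eqref{shift} follows.
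\end{proof}

\section{Data-driven choice of $\mu_n$}\label{sec:data}
Since the Poisson parameter is unknown, set aside $n_0=\lceil n/\sqrt{\log m}\rceil$ observations and let $e^{-\widehat\mu}$ be the proportion of zeros among them. Let $\widehat V_n$ be the statistic $V_{n-n_0}$ computed on the remaining observations, with $\widehat\mu$ as the parameter of $q$. If the proportion is $0$ or $1$, put $\widehat V_n=\infty$. This statistic depends on the class $\A$, but not on $b$, $\alpha$ or $\mu_\pm$.

\begin{corollary}\label{cor:data}
Let $p^{(n)}_0\to e^{-\mu}$ with $0<\mu<\infty$. If every $p^{(n)}$ is Poisson, $\widehat V_n$ converges in distribution to ${\mathcal N}(0,1)$. Under the assumptions of Proposition \ref{prop:power}(ii), $\liminf P(\widehat V_n>z)\ge\Phi(b-z)$. Moreover, $P(\widehat V_n=\infty)\to1$ under any fixed count distribution which is not of the form $\Pi_\lambda$ with $\lambda>0$.
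\end{corollary}
\begin{proof}
With probability tending to one, $n(\widehat\mu+\log p_0^{(n)})^2\le(\log m)^{3/4}$. Propositions \ref{prop:null} and \ref{prop:power} hold for every sequence of values of $\widehat\mu$ satisfying this bound, and hence uniformly over them. Replacing $n$ by $n-n_0$ changes $n$, $m$ and $\rho_n$ by factors $1+o(1)$, so the first two claims follow by conditioning on $\widehat\mu$. The last claim holds by definition if $p_0\in\{0,1\}$. Otherwise $\|\theta\|^2/n$ has a positive limit, $p$ is not moderate by \eqref{mod2}, and Proposition \ref{prop:power}(i) applies.
\end{proof}

\section{Least favourable alternatives}
The power in Corollary \ref{cor:data} cannot be improved, even if the Poisson parameter is known. Tests are functions of the sample with values in $[0,1]$.

\begin{proposition}\label{prop:lower}
Let $\A\in\{\Delta,\CP,\MP\}$, $\mu,b>0$ and $\alpha\in(0,1)$, and let $\varphi_n$ be tests with $\limsup\E_{\Pi_\mu}[\varphi_n]\le\alpha$. There are $p^{(n)}\in\A$, converging to $\Pi_\mu$, such that
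$$\frac{4n\,d_H^2(p^{(n)})}{\rho_n(\A,\mu)}\to b\qquad\text{and}\qquad\limsup\E_{p^{(n)}}[\varphi_n]\le\Phi(b-z_{1-\alpha}).$$
For $\A=\MP$ they can be chosen in $\CP\cap\MP$. For $\A=\Delta$ they can be chosen with mean $\mu$ and with either a log-convex or a log-concave p.g.f., as desired.
\end{proposition}
\begin{proof}
Take $\mu_n=\mu$. Suppose that, for each $n$, a random distribution $p$ is given with the following properties, where $\eta$ is defined by \eqref{theta} and $\eta'$ is an independent copy:
\begin{itemize}
\item[(a)] $\limsup\E[e^{\langle\eta,\eta'\rangle}]\le e^{b^2}$;
\item[(b)] $\|\eta\|^2/\rho_n\to b$ in probability, and $\|\eta-\eta_S\|=o(1)$ uniformly;
\item[(c)] uniformly, $p$ is at total variation distance $o(1/n)$ from some $\tilde p\in\A$.
\end{itemize}
It is first shown that this suffices. There are events $E_n$, of prior probability tending to one, on which the first convergence in (b) is uniform. On $E_n$ it holds $\|\theta\|\le2\|\eta\|=O(m^{1/4})$, and $\|\theta-\eta\|=o(1)$ by \eqref{theta} and (b). If $\sqrt n|\lambda-\mu|\le m$, then $2\sqrt n\|\sqrt p-\sqrt{\Pi_\lambda}\|\ge\|\theta_S\|-o(1)$ by \eqref{window} and \eqref{lip}. For the other values of $\lambda$, the coordinate $x=0$ alone gives the lower bound $cm$. Therefore $2\sqrt n\,d_H(p)=\|\eta\|+o(1)$ and, by (c),
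\begin{equation}\label{sep}
4n\,d_H^2(\tilde p)/\rho_n\to b\quad\text{and}\quad\tilde p\to\Pi_\mu\qquad\text{uniformly on }E_n .
\end{equation}

Let $\E_0$ denote expectation under $\Pi_\mu$, and let $\Lambda_n$ be the prior mean of $\prod_ip_{X_i}/q_{X_i}$. Then
$$\E_0[\Lambda_n^2]=\E[(1+\langle\eta,\eta'\rangle/n)^n]\le\E[e^{\langle\eta,\eta'\rangle}]\le e^{b^2}+o(1).$$
By (c), \eqref{sep} and Proposition \ref{prop:power}, $\liminf\E_0[\Lambda_n1(V_n>z)]\ge\Phi(b-z)$ for all $z$. Let $Z$ be standard normal, $\zeta(z)=e^{bz-b^2/2}$ and $\zeta_B=\min(\zeta,B)$. As $\zeta_B$ is non-decreasing, Fatou's Lemma gives
$$\liminf\E_0[\Lambda_n\zeta_B(V_n)]\ge\E[\zeta_B(Z+b)]=\E[\zeta(Z)\zeta_B(Z)].$$
Since $\E[\zeta^2(Z)]=e^{b^2}$, expanding the square and using Proposition \ref{prop:null} yields
$$\limsup\E_0[\{\Lambda_n-\zeta_B(V_n)\}^2]\le\E[\{\zeta(Z)-\zeta_B(Z)\}^2]=:\epsilon_B^2,$$
and $\epsilon_B\to0$ as $B\to\infty$. With $c_\alpha=\zeta(z_{1-\alpha})$ it holds $\zeta_B(V_n)\varphi_n\le c_\alpha\varphi_n+\{\zeta_B(V_n)-c_\alpha\}_+$. Letting first $n$ and then $B$ tend to infinity,
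$$\limsup\E_0[\Lambda_n\varphi_n]\le c_\alpha\alpha+\E[\{\zeta(Z)-c_\alpha\}_+]=\Phi(b-z_{1-\alpha}).$$
Up to $o(1)$, $\E_0[\Lambda_n\varphi_n]$ is the prior mean of $\E_{\tilde p}[\varphi_n]$ given $E_n$. Hence some realization of $\tilde p$ on $E_n$ can be taken as $p^{(n)}$. It remains to construct the priors.

\smallskip
\emph{The class $\Delta$.} Let $\omega_x$, $x\in S$, be independent symmetric signs, $c_n^2=b\sqrt{2/|S|}$, and $\beta=\pm1/(m\sqrt n)$ with a fixed sign. Let $p$ be the sequence of coefficients of
$$\Psi(t)=e^{\mu(t-1)}+\beta(1-t)^2+\frac{c_n}{\sqrt n}\sum_{x\in S}\omega_x\sqrt{q_x}\,\{t^x-1-x(t-1)\}.$$
By \eqref{window}, the last sum and its first two derivatives are negligible on $[0,1]$. Thus $\eta_x=c_n\omega_x$ on $S$, $\eta_x=O(1/m)$ for $x\le2$, and $\eta_x=0$ elsewhere. In particular all the coefficients are positive. As $\Psi(1)=1$ and $\Psi'(1)=\mu$, $p$ is a distribution with mean $\mu$. Moreover, uniformly on $[0,1]$,
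$$\beta^{-1}(\log\Psi)''(t)=\big\{(1-t)^2e^{\mu(1-t)}\big\}''+o(1)\ge2-o(1).$$
Hence $\Psi$ is log-convex or log-concave according to the sign of $\beta$, and (c) holds with $\tilde p=p$. Property (b) is immediate, and (a) follows from
$$\E[e^{\langle\eta,\eta'\rangle}]=e^{o(1)}(\cosh c_n^2)^{|S|}\le\exp\{|S|c_n^4/2+o(1)\}=e^{b^2+o(1)} .$$

\emph{The classes $\CP$ and $\MP$.} Choose in $J_0$ intervals $B_1,B_2,\ldots$ of length $\log^3m$, separated by gaps of length $\log^2m$, with total length $\{1-o(1)\}N$. Independently for each interval, with probability $(b/\tau)\log^3m$, select one uniformly distributed point in it. Let $\omega$ be the set of selected points. Its cardinality is binomial with diverging mean $\{1+o(1)\}bN/\tau$, so $a^2|\omega|/\rho_n\to b$ in probability by \eqref{N} and \eqref{tau}. Put
$$\varepsilon_s=\frac a{\chi_s\sqrt n},\qquad\varepsilon=\sum_{s\in\omega}\varepsilon_s,\qquad p=(1-\varepsilon)q+\sum_{s\in\omega}\varepsilon_sQ^s,\qquad\text{so that}\quad\eta=a\sum_{s\in\omega}f_s-\sqrt n\,\varepsilon\sqrt q .$$
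Since $|\omega|\le m$, Proposition \ref{prop:shape} shows that $\sqrt n\,\varepsilon$ and $\|\eta-a\sum_{s\in\omega}\bar f_s\|$ are negligible, and so is $K(s,t)$ for $s,t$ in different intervals. Therefore $\|\eta\|^2=a^2|\omega|+o(1)$, and (b) holds. Property (a) follows from
$$\E[e^{\langle\eta,\eta'\rangle}]=e^{o(1)}\prod_j\Big\{1+\frac{b^2}{\tau^2}\int_{B_j}\int_{B_j}\big(e^{a^2K(s,t)}-1\big)\,ds\,dt\Big\}\le e^{b^2+o(1)} .$$

As to (c), $Q^s$ is the convolution of $q$ with a distribution $P^s$, which is a point mass for $\CP$ and is Poisson with mean $\sqrt{\mu v_s}-\mu>0$ for $\MP$. Hence $p$ arises by adding to a $\Pi_\mu$ r.v. a Bernoulli$(\varepsilon)$ number of jumps with distribution $\sum_s\varepsilon_sP^s/\varepsilon$. Let $\tilde p$ be obtained by adding a $\Pi_\varepsilon$ number of independent jumps instead. Then $\tilde p\in\CP$, and its total variation distance from $p$ is at most $\varepsilon^2=o(1/n)$. When the $P^s$ are Poisson, $\tilde p$ is Poisson conditionally on the number of jumps of each type, so that $\tilde p\in\MP$ too.
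\end{proof}

\begin{corollary}\label{cor:main}
Let $\A\in\{\Delta,\CP,\MP\}$, $b>0$ and $\alpha\in(0,1)$. For the hypothesis system \eqref{hyp},
$$\lim_{n\to\infty}\ \sup_{\varphi}\ \inf_{p\in H_1}\E_p[\varphi]=\Phi(b-z_{1-\alpha}),$$
where the supremum is over all tests of level $\alpha$ on $H_0$. The test which rejects when $\widehat V_n>z_{1-\alpha}$ has size tending to $\alpha$ and attains this limit. For $\A=\Delta$, the limit is unchanged if the condition $p\in\Delta$ is removed from $H_1$.
\end{corollary}
\begin{proof}
Every sequence in $H_0$ or $H_1$ has a subsequence along which $\mu_p$ converges in $[\mu_-,\mu_+]$. By Corollary \ref{cor:data}, the test which rejects when $\widehat V_n>z$ has size tending to $1-\Phi(z)$ and minimal power at least $\Phi(b-z)-o(1)$. For $\A=\Delta$ this does not require $p\in\Delta$. Letting $z$ decrease to $z_{1-\alpha}$ gives one inequality. For the other, apply Proposition \ref{prop:lower} with $\mu\in(\mu_-,\mu_+)$ and $b'>b$. The resulting distributions eventually belong to $H_1$, and $b'$ can be taken arbitrarily close to $b$.
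\end{proof}

\section{Comparison with tests based on the distribution function}
The statistic $Z_{n,k}$ of \citet{DMPP} is $\sqrt n$ times the difference at $k$ between the distribution function of $\Pi_{\overline X_n}$ and the empirical one, divided by a positive continuous function of the sample mean $\overline X_n$. Their statistic $W_n$ uses a data-driven $k$, which equals $0$ for large $n$ when $\overline X_n$ stays bounded. They prove that both are asymptotically standard normal under Poissonity. The next example shows that these tests fall short of \eqref{rho} by a power of $n$.

\begin{proposition}\label{prop:blind}
For any $\mu>0$ there are $p^{(n)}\in\CP\cap\MP$, converging to $\Pi_\mu$, with
$$n\,d_H^2(p^{(n)})\ge\{1-o(1)\}\sqrt n/\log^3n,$$
under which $W_n$ and $Z_{n,k}$, for each fixed $k$, converge in distribution to ${\mathcal N}(0,1)$.
\end{proposition}
\begin{proof}
Let $\varepsilon=n^{-1/2}\log^{-3}n$. Let $p^{(n)}$ be the distribution of $X+X'$, where $X$ has distribution $\Pi_\mu$ and $X'$ is an independent sum of a $\Pi_\varepsilon$ number of independent $\Pi_{\log n}$ r.v.s. Both $P(X'\ne0)\le\varepsilon$ and $\E[X']=\varepsilon\log n$ are $o(n^{-1/2})$. Hence adding $X'$ changes the sample mean and the empirical distribution function by $o_P(n^{-1/2})$, and the statistics by $o_P(1)$.

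The set $\{x\ge\frac12\log n\}$ has probability at least $\{1-o(1)\}\varepsilon$ under $p^{(n)}$, and $o(\varepsilon)$ under $\Pi_\lambda$ uniformly in $\lambda\le\mu+1$. Thus $\|\sqrt{p^{(n)}}-\sqrt{\Pi_\lambda}\|^2\ge\{1-o(1)\}\varepsilon$ for these $\lambda$. For $\lambda>\mu+1$, the coordinate $x=0$ keeps the distance bounded away from zero.
\end{proof}

\section{Discussion}
The class $\Delta$ is narrow enough for one frequency to identify the Poisson distribution at a given mean, yet its least favourable members are asymptotically as hard to detect as arbitrary count distributions. The assumption of compounding or of mixing, on the contrary, improves the rate. In each of the three classes $\rho_n$ is of the order of the square root of the number of nearly orthogonal departures which fit into the $m$ observable cells. A departure occupies one cell for $\Delta$, about $m^{1/4}$ cells for $\CP$ and about $m^{1/2}$ cells for $\MP$, which accounts for the exponents in \eqref{rho}. In none of these classes can a test of asymptotic level $\alpha$ detect all the alternatives with $n\,d_H^2\to\infty$.

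The results are asymptotic and $m$ grows very slowly, so $\widehat V_n$ serves to identify the limit of what is achievable, and no claim is made about its calibration at usual sample sizes. Likewise, Proposition \ref{prop:blind} concerns rare large counts and does not affect the properties of the tests of \citet{DMPP} against fixed alternatives. The regime in which the Poisson parameter tends to zero or to infinity with $n$ is not covered.

\end{document}
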